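# A refinement algorithm for weighted horizontal complementarity problems: polynomial time for column dominant Z-mappings and a reduction to LCP for $P_*(\kappa)$-pairs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We present a grid refinement algorithm for the weighted horizontal complementarity problem (WHCP) $\Psi(x,s)=0$, $xs=\omega$, $(x,s)\ge0$. Suppose that $\Psi$ is $\Lambda$-Lipschitz, that $\Psi(\cdot,s)$ and $-\Psi(x,\cdot)$ are column dominant Z-mappings, and that a solution of norm at most $\rho$ exists. Then the algorithm reaches residual $\varepsilon$ in time polynomial in $n$, $\log(\Lambda\rho/\varepsilon)$ and the encoding length of $\omega$, using only approximate values of $\Psi$. The mapping need not be differentiable or have a finite handicap, and weights may vanish. The underlying theorem is that the fixed point of an order-preserving $\ell_1$-contraction of a cube can be approximated in time polynomial in the dimension and in the logarithms of the inverse accuracy and the inverse contraction gap. Consequently, the ARRIVAL problem is solvable in polynomial time. So is the integer stable allocation problem with consistent, persistent and size monotone choice functions given by oracles. The same algorithm reduces every strictly feasible $P_*(\kappa)$-weighted horizontal linear complementarity problem, to any prescribed accuracy, to unweighted problems of handicap at most $\kappa$. Their number and size grow only logarithmically with $\kappa$.

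**Keywords:** weighted horizontal complementarity problem, Z-mapping, $P_*(\kappa)$-pair, $\ell_1$-contraction, ARRIVAL, polynomial complexity

**Mathematics Subject Classification:** 90C33, 90C60, 47H09

---

## 1 Introduction

Potra [8, 9] introduced weighted complementarity problems as a common format for equilibrium computation. We consider the weighted horizontal complementarity problem (WHCP) of finding $(x,s)\in\mathbb R^{2n}$ with

$$\Psi(x,s)=0,\quad xs=\omega,\quad (x,s)\ge0, \tag{1.1}$$

where $\Psi:\mathbb R^{2n}_+\to\mathbb R^n$ and $\omega\in\mathbb R^n_+$. For affine $\Psi$ it is the weighted horizontal linear complementarity problem (WHLCP)

$$Qx+Rs=b,\quad xs=\omega,\quad (x,s)\ge0, \tag{1.2}$$

with $Q,R\in\mathbb R^{n\times n}$. The linear complementarity problem (LCP) is the case $R=-I$, $\omega=0$.

The bounds known for interior-point algorithms (IPAs) depend on the handicap $\kappa$ of Kojima et al. [19], which can be exponential in the input length. Chi et al. [26] studied a predictor-corrector IPA for (1.2) based on a power function, motivated by market equilibria. Their bound is linear in a quantity of order $(1+4\kappa)\max(x^0s^0)/\min\omega$, where $(x^0,s^0)$ is the starting point. For LCP, Ma, Végh and Vladu [10] recently lowered the dependence on $\kappa$ to a square root, and E.-Nagy and Végh [17] replaced $\kappa$ by its best value under row scaling. For nonlinear problems, IPAs also require a smoothness condition [6].

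This leaves two questions. Which nonlinear equilibrium problems can be solved in polynomial time with no reference to a handicap or to smoothness? And do the weights make (1.2) harder than the LCP?

For the first question we consider gross substitutes with a conservation law. Raising one variable does not raise the other residuals and does not lower the total residual. Linear problems with a Z-matrix are polynomially solvable [20], and the least element theory extends to nonlinear Z-mappings [3], but that extension gives no polynomial bound. After a change of variables, our class becomes the fixed point problem for order-preserving $\ell_1$-contractions.

Fearnley et al. [14] placed piecewise linear contraction problems in the class UEOPL and solved them in polynomial time in fixed dimension. Chen, Li and Yannakakis [25] proved that polynomially many evaluations suffice for the $\ell_\infty$-norm, and Haslebacher et al. [22] proved this for every $\ell_p$-norm. Those algorithms are not known to run in polynomial time. Haslebacher [21] reduced ARRIVAL to an order-preserving $\ell_1$-contraction. ARRIVAL lies in $\mathrm{NP}\cap\mathrm{coNP}$ [13] and has a subexponential algorithm [5]; we know of no earlier polynomial one. Table 1 compares these results with ours.

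**Table 1:** Bounds for related problems ($L$ is the input length; the precise assumptions for the last four rows are in the theorems)

| Problem | Source | Bound |
|---|---|---|
| $P_*(\kappa)$-LCP | [10] | $O(n^{9/8}\sqrt{1+\kappa}\,(L+\log(2+\kappa)))$ linear systems |
| $\ell_1$-contraction | [22] | polynomially many evaluations |
| ARRIVAL | [5] | time $2^{O(\sqrt n\log n)}$ |
| Order-preserving $\ell_1$-contraction | Theorem 3.5 | polynomial time |
| Lipschitz column dominant Z-WHCP with a bounded solution | Theorem 3.6 | polynomial time |
| ARRIVAL | Corollary 4.1 | polynomial time |
| Strictly feasible $P_*(\kappa)$-WHLCP | Theorem 3.11 | $O(n\log(2n(1+\kappa)A/\varepsilon))$ LCPs, where $A$ measures a strictly feasible point |

The contributions are as follows.

i) We approximate the fixed point of an order-preserving $\ell_1$-contraction of a cube in polynomial time, given only an oracle for its values (Theorem 3.5).

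ii) We solve (1.1) to accuracy $\varepsilon$ in polynomial time when $\Psi$ is Lipschitz, has the column dominant Z-structure, and has a solution within a given bound (Theorem 3.6).

iii) We compute exactly, in time polynomial in $n$ and $\log N$, the least fixed point of an order-preserving $\ell_1$-nonexpansive map of $\{0,\dots,N\}^n$ (Theorem 3.7). This solves ARRIVAL and a general stable allocation problem.

iv) For a $P_*(\kappa)$-pair, we reduce the problem with arbitrary piecewise linear monotone relations between $x_i$ and $s_i$, with $2^p$ pieces on a uniform mesh, to $np+1$ LCPs with $P_*(\kappa)$-matrices (Theorem 3.10). Hence, under strict feasibility, positive weights make the approximate solution of (1.2) at most polynomially harder than the LCP (Theorem 3.11).

All four results rest on one observation. A solution of the problem on a coarse grid can be far from the true solution. Unless it is already good enough, however, the two lie in the same grid interval in at least one coordinate. We do not know which coordinate, so we refine all of them.

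Several ingredients have precedents. Keeping every guess because one of them must be right recalls Clarkson's algorithm [15]. Refining piecewise linear approximations is the method of Hochbaum and Shanthikumar [7] for separable convex optimization; they use a proximity theorem involving subdeterminants, whereas we use none. Our coarse solutions are a vector-labelled version of Scarf's completely labelled cells [11]. Maintaining a convex combination of few vertices is familiar from submodular minimization [2]. The link between order preservation and $\ell_1$-nonexpansiveness is due to Crandall and Tartar [18], and Feder [23] gave polynomial algorithms for nonexpansive maps of the Boolean cube.

We do not obtain a polynomial algorithm for all sufficient LCPs, for row dominant mappings, or for $\ell_1$-contractions that do not preserve order.

Section 2 describes the two problem classes and the algorithm. Section 3 contains the analysis, and Section 4 gives applications.

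**Conventions.** Products and inequalities of vectors are componentwise. The all-ones vector is $e$, and $e_j$ is the $j$th unit vector. A map $f$ is *order-preserving* if $a\le b$ implies $f(a)\le f(b)$. The words *nonexpansive* and *contraction* refer to $\|\cdot\|_1$. A *mixture* $\nu$ is a probability distribution with finite support, and $\nu[G]=\sum_a\nu(a)G(a)$. An *oracle* for a real map receives a rational point and an integer $r$, and deterministically returns each component of the value with error at most $2^{-r}$, as a multiple of $2^{-r}$. Oracles for integer maps are exact. Running time counts bit operations and oracle calls. All numerical parameters are rational, and "polynomial time" includes polynomial dependence on their encoding length.

## 2 A refinement algorithm for WHCP

In this section we write the complementarity conditions as monotone curves, define the coarse problems, and state the algorithm.

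### 2.1 Two classes of problems

A *law* is a pair of real functions $x_i(\cdot),s_i(\cdot)$ on $\mathbb R$ such that $x_i$ is nondecreasing, $s_i$ is nonincreasing, and $x_i(\tau)-s_i(\tau)=\tau$. The absolute changes of $x_i$ and $s_i$ therefore add up to the absolute change of $\tau$. The conditions $x_is_i=\omega_i$, $x_i,s_i\ge0$ describe the law

$$x_i(\tau)=\frac{\sqrt{\tau^2+4\omega_i}+\tau}{2},\qquad s_i(\tau)=\frac{\sqrt{\tau^2+4\omega_i}-\tau}{2}. \tag{2.1}$$

Writing $x(t)=(x_i(t_i))_i$ and $s(t)=(s_i(t_i))_i$ for $t\in\mathbb R^n$, problem (1.1) becomes $\Psi(x(t),s(t))=0$.

**The nonlinear class.** We call $F:\mathbb R^n_+\to\mathbb R^n$ a *column dominant Z-mapping* if, for every $i$, the components $F_j$ with $j\ne i$ are nonincreasing in $x_i$ and $e^TF$ is nondecreasing in $x_i$. Such a mapping need not have a finite handicap; an example is $F(x)=(-x_2,x_2)^T$. We use the following assumptions, with given $\Lambda,\rho\ge1$.

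- **(Z1)** $\Psi(\cdot,s)$ and $-\Psi(x,\cdot)$ are column dominant Z-mappings for all $x,s\ge0$.
- **(Z2)** $\|\Psi(x,s)-\Psi(x',s')\|_1\le\Lambda(\|x-x'\|_1+\|s-s'\|_1)$.
- **(Z3)** Problem (1.1) has a solution with $\|x-s\|_1\le\rho$.

Theorem 3.6 will reduce this class to the following normal form. We are given an order-preserving map $f:[-1,1]^n\to[-\frac12,\frac12]^n$ with

$$\|f(a)-f(b)\|_1\le(1-\gamma)\|a-b\|_1,\qquad 0<\gamma\le1. \tag{2.2}$$

Let $t^*$ be its fixed point and put $G(t)=t-f(t)$. Then $G_j$ is nonincreasing in $t_i$ for $i\neq j$, and $\|G\|_\infty\le\frac32$. Moreover,

$$\gamma\|a-t^*\|_1\le\|G(a)\|_1\le2\|a-t^*\|_1. \tag{2.3}$$

**The linear class.** The pair $(Q,R)$ is a *$P_*(\kappa)$-pair* if $Q\Delta x+R\Delta s=0$ implies

$$\Delta x^T\Delta s+4\kappa\sum_{i}\max\{\Delta x_i\Delta s_i,0\}\ge0. \tag{2.4}$$

A matrix $M$ is a $P_*(\kappa)$-matrix if $(M,-I)$ is such a pair. The least admissible $\kappa$ is the handicap, and the matrices of finite handicap are exactly the sufficient ones [12].

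### 2.2 Grids and coarse problems

Fix $D>0$ and an integer $p\ge1$, and let $h=2^{1-p}D$. A *grid* consists, for each coordinate, of a partition of $[-D,D]$ into closed intervals of length at least $h$, obtained by repeated bisection. The endpoints are *nodes*. An interval is *long* if its length exceeds $h$. A *cell* is a product $C=\prod_i[l_i,u_i]$ of such intervals. We say that $C$ *catches* a point $t^*$ if, for some $i$,

$$[l_i,u_i]\text{ is long}\quad\text{and}\quad l_i<t_i^*<u_i.$$

**Coarse problem for the normal form.** Given $0<\varepsilon\le1$, take $D=1$ and the least $p$ with

$$h\le\frac{\gamma^2\varepsilon}{24n}. \tag{2.5}$$

Let $m=np+1$, let $r$ be the least positive integer with

$$13n^2m(r+1)2^{-r}\le h, \tag{2.6}$$

and put $\delta=2^{-r}$. Then $\delta\le h$ and $r=O(p)$. The oracle gives an approximation $\widetilde G$ with $\|\widetilde G-G\|_\infty\le\delta$.

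The coarse problem is to find a cell $C$ and a mixture $\nu$ on its vertices with

$$\|\nu[G]\|_\infty\le h. \tag{2.7}$$

The *candidates* are the support points of $\nu$. A candidate $a$ passes the stopping test if $\|\widetilde G(a)\|_1\le\gamma\varepsilon/2$.

**Coarse problem for the linear class.** A *lattice law* is a law that is affine between consecutive points of $h\mathbb Z\cap[-D,D]$ and whose function $x_i$ has slope $\frac12$ outside $[-D,D]$. Given lattice laws, we seek $t$ with

$$Qx(t)+Rs(t)=b. \tag{2.8}$$

The *coarse law* $(\tilde x_i,\tilde s_i)$ agrees with $(x_i,s_i)$ at the nodes and outside $[-D,D]$, and is affine between consecutive nodes. It is again a lattice law. The coarse problem is

$$Q\tilde x(t)+R\tilde s(t)=b. \tag{2.9}$$

The candidate is any solution $\tilde t$ of (2.9), and $C$ is any cell containing the projection of $\tilde t$ onto $[-D,D]^n$. The candidate passes the stopping test if $\tilde x(\tilde t)=x(\tilde t)$. In that case it solves (2.8).

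### 2.3 The algorithm

Each round consists of a predictor step, which solves the coarse problem, and a corrector step, which refines the grid.

> **Algorithm 1** Refinement algorithm
>
> Give every coordinate the single interval $[-D,D]$.
>
> **repeat**
> 1. (Predictor) Solve the coarse problem, obtaining a cell $C$ and candidates.
> 2. If a candidate passes the stopping test, return it.
> 3. (Corrector) Bisect every long side of $C$.

For the linear class, the predictor step will be one LCP. For the normal form we use Algorithm 2, which moves a mixture upwards through the grid. For a mixture $\nu$ on the vertices of $C$, let $\pi_i(\nu)$ be the mass of the points with $a_i=l_i$. Put $\eta_k=13nk\delta$.

> **Algorithm 2** Predictor step for the normal form
>
> Let $C$ be the cell containing $-e$, and let $\nu$ be the unit mass at $-e$.
>
> **for** $k=0,1,2,\dots$ **do**
> 1. Put $\nu^0=\nu$. For $i=1,\dots,n$, obtain $\nu^i$ from $\nu$ by setting $a_i=u_i$ in every support point. Put $g^0=\nu[\widetilde G]$ and
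> $$g^i_i=\nu^i[\widetilde G_i],\qquad g^i_j=\min\{\nu^i[\widetilde G_j],\,g^0_j\}\quad(j\ne i).$$
> 2. Solve the linear program
> $$\min\Big\{\theta_0:\ \sum_{i=0}^n\theta_ig^i\le(\eta_k+\delta)e,\ \ \sum_{i=0}^n\theta_i=1,\ \ \theta\ge0\Big\} \tag{2.10}$$
> and put $\nu'=\sum_{i=0}^n\theta_i\nu^i$.
> 3. If $\theta_0>0$, return $C$ and $\nu'$.
> 4. Replace $\nu'$ by a mixture on at most $2n+1$ of its support points with the same values of $\nu'[\widetilde G]$ and $\pi_1(\nu'),\dots,\pi_n(\nu')$.
> 5. Round every mass down to a multiple of $\delta$, and put the remaining mass on the top vertex $u$ of $C$. Call the result $\nu$.
> 6. For every $i$ with $\pi_i(\nu)=0$, replace the side $[l_i,u_i]$ by the next interval above it.

Step 4 preserves $2n$ linear functionals and the total mass. It is therefore possible by Carathéodory's theorem, and takes polynomial time. After Step 6, the mixture is supported on the vertices of the new cell, and $\pi_i=1$ for every replaced side.

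## 3 Analysis of the algorithm

We begin with the counting argument common to both classes.

**Lemma 3.1.** *Suppose that there is a point $t^*$ such that, in every round in which the stopping test fails, the cell $C$ catches $t^*$. Then Algorithm 1 stops within $np+1$ rounds, and each coordinate always has at most $np+1$ intervals.*

*Proof.* Fix $i$. A long side containing $t_i^*$ in its interior is bisected in the same round. Hence the sides that catch $t^*$ in coordinate $i$ are strictly nested. Their lengths lie in $\{2h,4h,\dots,2^ph\}$, so there are at most $p$ of them. Thus the test fails at most $np$ times. Each failure adds at most one interval per coordinate. □

Subsections 3.1–3.3 treat the normal form and its consequences. Subsection 3.4 treats the linear class.

### 3.1 The predictor step

The next lemma shows that one iteration of Algorithm 2 either solves the coarse problem or moves mass upwards.

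**Lemma 3.2.** *Suppose that iteration $k$ starts with a mixture $\nu^0$ on the vertices of $C$ satisfying $\nu^0[G]\le\eta_ke$. Then (2.10) is feasible, and the following hold.*

*(i) If $\theta_0>0$, then $\|\nu'[G]\|_\infty\le\eta_{k+1}$.*

*(ii) If $\theta_0=0$, then the mixture $\nu$ produced by Step 5 satisfies*

$$\nu[G]\le\eta_{k+1}e,\qquad \pi_i(\nu)\le(1-\theta_i)\pi_i(\nu^0)\quad(i=1,\dots,n).$$

*Proof.* For $j\ne i$, the function $G_j$ is nonincreasing in coordinate $i$, so $\nu^i[G_j]\le\nu^0[G_j]$. Taking the minimum in Step 1 therefore does not increase the error bound, and

$$\|g^i-\nu^i[G]\|_\infty\le\delta\qquad(i=0,\dots,n). \tag{3.1}$$

In particular, $\theta=(1,0,\dots,0)$ is feasible for (2.10).

(i) Suppose that the $j$th inequality of (2.10) is strict at the optimum. Move a small amount of weight from $\theta_0$ to $\theta_j$. The $j$th inequality remains valid. So do the others, because $g^j_{j'}\le g^0_{j'}$ for $j'\ne j$. This contradicts optimality. Hence all $n$ inequalities are equalities, and (3.1) gives $\|\nu'[G]\|_\infty\le\eta_k+2\delta\le\eta_{k+1}$.

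(ii) By (2.10) and (3.1), $\nu'[G]\le(\eta_k+2\delta)e$. Step 4 preserves the mean of $\widetilde G$, so it changes each component of the mean of $G$ by at most $2\delta$. Step 5 moves a mass of at most $(2n+1)\delta$, and each $G_j$ takes values in an interval of length 3. The total increase over $\eta_k$ is at most

$$2\delta+2\delta+3(2n+1)\delta\le13n\delta.$$

Finally, $\pi_i(\nu^i)=0$, while $\pi_i(\nu^j)=\pi_i(\nu^0)$ for $j\ne i$. Thus $\pi_i(\nu')=(1-\theta_i)\pi_i(\nu^0)$. Step 4 preserves $\pi_i$, and Step 5 does not increase it. □

**Lemma 3.3.** *On a grid with at most $m$ intervals per coordinate, Algorithm 2 is well defined and returns a solution of (2.7) within $K=nm(r+1)$ iterations.*

*Proof.* Let $k_i$ be the number of times that side $i$ has been replaced, and consider

$$\Pi=\sum_{i=1}^n\big((r+1)k_i-\ln\pi_i(\nu)\big)$$

at the start of an iteration. At that moment each $\pi_i$ is a positive multiple of $\delta=2^{-r}$, so $0\le-\ln\pi_i\le r$. Since $k_i\le m-1$, we have $\Pi<K$.

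We prove by induction that $\nu[G]\le\eta_ke$ and $\Pi\ge k$ at the start of iteration $k$. For $k=0$ this follows from $G(-e)\le0$.

Assume it for $k$. Then $k<K$, and (2.6) gives $\eta_{k+1}\le13nK\delta\le h<\frac12$. If $\theta_0>0$, Lemma 3.2 (i) yields (2.7).

Otherwise Lemma 3.2 (ii) applies. If $\pi_i(\nu)=0$ and $u_i=1$, then all support points have $a_i=1$, and so $\nu[G_i]\ge\frac12>\eta_{k+1}$. This is impossible, so the interval required in Step 6 exists.

If side $i$ is not replaced, the $i$th term of $\Pi$ increases by at least $-\ln(1-\theta_i)\ge\theta_i$. If it is replaced, the term increases by at least $(r+1)-r=1\ge\theta_i$. Since $\sum_{i\ge1}\theta_i=1$, the potential $\Pi$ increases by at least 1. This completes the induction, and the bound $k\le\Pi<K$ proves termination. □

### 3.2 The corrector step

We now show that the corrector step refines an interval containing a coordinate of the fixed point.

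**Lemma 3.4.** *Let $\nu$ be a mixture on the vertices of $C$ satisfying (2.7). If $C$ does not catch $t^*$, then some support point of $\nu$ passes the stopping test.*

*Proof.* Put $\sigma_i=1$ if $t_i^*\le l_i$, and $\sigma_i=-1$ otherwise. Let $a\in C$. If $t^*_i\notin(l_i,u_i)$, then $\sigma_i(a_i-t_i^*)=|a_i-t_i^*|$. If $t_i^*\in(l_i,u_i)$, then the side has length $h$, and so $\sigma_i(a_i-t_i^*)\ge|a_i-t_i^*|-2h$. By (2.2),

$$\sigma^TG(a)=\sigma^T(a-t^*)-\sigma^T\big(f(a)-f(t^*)\big)\ge\gamma\|a-t^*\|_1-2nh.$$

The vector $\sigma$ is the same for all $a\in C$, so we may average this inequality over $\nu$. Since $\sigma^T\nu[G]\le nh$, some support point satisfies

$$\|a-t^*\|_1\le\frac{3nh}{\gamma}\le\frac{\gamma\varepsilon}{8},$$

where we used (2.5). By (2.3), $\|\widetilde G(a)\|_1\le\gamma\varepsilon/4+n\delta\le\gamma\varepsilon/2$. □

### 3.3 Iteration bound

**Theorem 3.5.** *Let $\mathcal B=[\alpha,\beta]^n$ and $0<\gamma,\varepsilon\le1$. Let $f:\mathcal B\to\mathcal B$ be an order-preserving map satisfying (2.2), given by an oracle. Then a point within $\ell_1$-distance $\varepsilon(\beta-\alpha)$ of the fixed point of $f$ can be computed deterministically with*

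$$O\Big(n^5\log^3\frac{2n}{\gamma\varepsilon}\Big)$$

*oracle calls, in time polynomial in $n$ and $\log(1/(\gamma\varepsilon))$.*

*Proof.* Translate and scale $\mathcal B$ to $[-\frac12,\frac12]^n$, and extend $f$ to $[-1,1]^n$ by first projecting componentwise onto this cube. The projection is order-preserving and nonexpansive, so we obtain the normal form.

By Lemmas 3.1, 3.3 and 3.4, Algorithm 1 stops within $np+1$ rounds. Its output satisfies $\|G(a)\|_1\le\gamma\varepsilon/2+n\delta\le\gamma\varepsilon$. Hence $\|a-t^*\|_1\le\varepsilon$ by (2.3).

Each round has at most $K=O(n^2p^2)$ iterations. Each iteration starts with at most $2n+2$ support points and therefore uses $O(n^2)$ oracle calls. The total is $O(n^5p^3)$, where $p=O(\log(2n/(\gamma\varepsilon)))$.

At the start of an iteration, all masses, coordinates and oracle values have $O(p)$ bits. Steps 2 and 4 are therefore linear programming tasks of polynomial size, and Step 5 restores the bound on the bit length. □

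We next return to the complementarity problem.

**Theorem 3.6.** *Let $\Psi$ be given by an oracle and satisfy (Z1)–(Z3). Let $\omega\ge0$ be rational and $0<\varepsilon\le1$. In time polynomial in $n$, $\log(\Lambda\rho/\varepsilon)$ and the encoding length of $\omega$, one can compute a rational $t$ such that the pair $(x,s)=(x(t),s(t))$ defined by (2.1) satisfies*

$$xs=\omega,\qquad(x,s)\ge0,\qquad\|\Psi(x,s)\|_1\le\varepsilon.$$

*The number of oracle calls is $O(n^5\log^3(2n\Lambda\rho/\varepsilon))$.*

*Proof.* Put $T(t)=t-\Psi(x(t),s(t))/\Lambda$. Raise one coordinate $t_i$ by $\tau>0$. Then $x_i$ rises and $s_i$ falls, by amounts that add up to $\tau$. By (Z1), no $\Psi_j$ with $j\ne i$ increases, and $e^T\Psi$ does not decrease. By (Z2), $\Psi_i$ increases by at most $\Lambda\tau$. So the increment of $T$ is nonnegative and has sum at most $\tau$. Changing one coordinate at a time shows that $T$ is order-preserving and nonexpansive.

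By (Z3), $T$ has a fixed point $t^\circ$ with $\|t^\circ\|_1\le\rho$. Let $\gamma=\varepsilon/(8\Lambda\rho)$, and let $t^\gamma$ be the fixed point of the contraction $(1-\gamma)T$. From

$$t^\gamma-t^\circ=(1-\gamma)\big(T(t^\gamma)-T(t^\circ)\big)-\gamma t^\circ$$

we get $\|t^\gamma-t^\circ\|_1\le\rho$, and hence $\|t^\gamma\|_1\le2\rho$. Therefore

$$\|\Psi(x(t^\gamma),s(t^\gamma))\|_1=\frac{\Lambda\gamma}{1-\gamma}\|t^\gamma\|_1\le4\Lambda\gamma\rho=\frac\varepsilon2.$$

Let $f$ be $(1-\gamma)T$ followed by the projection onto $[-2\rho,2\rho]^n$. Its fixed point is again $t^\gamma$. By (Z2), an oracle for $f$ is obtained from one call to $\Psi$ at a nonnegative rational approximation of (2.1). Theorem 3.5 gives $t$ with $\|t-t^\gamma\|_1\le\varepsilon/(2\Lambda)$. The map $t\mapsto\Psi(x(t),s(t))$ is $\Lambda$-Lipschitz, so the result follows. □

For integer maps, the same method gives an exact answer.

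**Theorem 3.7.** *Let $N\ge1$, and let $f:\{0,\dots,N\}^n\to\{0,\dots,N\}^n$ be order-preserving and nonexpansive, given by an oracle. Then the least fixed point of $f$ can be computed in time polynomial in $n$ and $\log N$.*

*Proof.* Let $H=nN$. The iterates $f^k(0)$ are nondecreasing and stay below every fixed point. Thus $t^\circ=f^H(0)$ is the least fixed point. Extend $f$ to $[0,N]^n$ by

$$\hat f(t)=\int_0^1f(\lfloor t+\theta e\rfloor)\,d\theta .$$

The extension is order-preserving, and one value of it requires at most $n+1$ values of $f$. It is nonexpansive because $\int_0^1|\lfloor\alpha+\theta\rfloor-\lfloor\beta+\theta\rfloor|\,d\theta=|\alpha-\beta|$.

Put $\gamma=1/(8H^2)$ and $f_\gamma=(1-\gamma)\hat f$, and let $t^\gamma$ be the fixed point of $f_\gamma$. The iterates $f_\gamma^k(0)$ increase to $t^\gamma$ and stay below $t^\circ$. Hence

$$f_\gamma^H(0)\le t^\gamma\le t^\circ .$$

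Also $\|f_\gamma(a)-\hat f(b)\|_1\le\|a-b\|_1+\gamma H$ for all $a,b\in[0,N]^n$. Induction gives $\|f_\gamma^H(0)-f^H(0)\|_1\le\gamma H^2=\frac18$. Consequently $\|t^\gamma-t^\circ\|_1\le\frac18$.

Compute $t^\gamma$ to within $\frac18$ by Theorem 3.5, and round each coordinate to the nearest integer. The result is $t^\circ$. □

### 3.4 The case of a $P_*(\kappa)$-pair

In this subsection $(Q,R)$ is a $P_*(\kappa)$-pair, with no sign restrictions. The data and the values of the lattice laws on $h\mathbb Z\cap[-D,D]$ are rational.

**Lemma 3.8.** *Problems (2.8) and (2.9) are solvable. On a grid with at most $m$ intervals per coordinate, (2.9) can be written in polynomial time as an LCP of order at most $2n(m+1)$ with a $P_*(\kappa)$-matrix.*

*Proof.* If $(Q-R)v=0$, then (2.4) with $(\Delta x,\Delta s)=(v,-v)$ gives $v=0$. So $Q-R$ is nonsingular. For lattice laws, $Qx(t)+Rs(t)$ differs from $\frac12(Q-R)t$ by a bounded continuous map. Brouwer's theorem therefore gives solvability.

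Expand $\det(Q-R)\ne0$ one column at a time. This finds a nonsingular matrix whose $i$th column is the $i$th column of $Q$ or of $R$. Exchanging the names of $x_i$ and $s_i$ preserves (2.4) and turns a lattice law into the lattice law $\tau\mapsto(s_i(-\tau),x_i(-\tau))$. We may thus assume that the equations read $s=Mx+q$, where $M$ is a $P_*(\kappa)$-matrix.

Fix $i$. Let $(\xi_0,\zeta_0),\dots,(\xi_\ell,\zeta_\ell)$, with $\ell\le m$, be the points of the $i$th law at the nodes, in increasing order of the parameter. For every $k$ with $a_k:=\xi_k-\xi_{k-1}>0$, put $c_k=(\zeta_{k-1}-\zeta_k)/a_k\ge0$. Introduce variables $y_k,z_k,y_+,y_-$ subject to

$$
\begin{aligned}
&0\le y_k\ \perp\ s_i-\zeta_{k-1}+c_ky_k+z_k\ge0, &&0\le z_k\ \perp\ a_k-y_k\ge0,\\
&0\le y_+\ \perp\ s_i-\zeta_\ell+y_+\ge0, &&0\le y_-\ \perp\ \zeta_0-s_i+y_-\ge0,
\end{aligned} \tag{3.2}
$$

and set $x_i=\xi_0+\sum_ky_k+y_+-y_-$.

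The first line of (3.2) says that $y_k$ minimizes $(s_i-\zeta_{k-1})y+\frac12c_ky^2$ over $[0,a_k]$. So $y_k$ is the horizontal extent of the part of the $k$th segment lying above height $s_i$; it is arbitrary in $[0,a_k]$ if the segment is horizontal at that height. The second line gives $y_+=\max\{\zeta_\ell-s_i,0\}$ and $y_-=\max\{s_i-\zeta_0,0\}$. Hence the attainable pairs $(x_i,s_i)$ are exactly the points of the coarse law.

Substituting $s=Mx+q$ turns (3.2), for all $i$, into an LCP with some matrix $\widehat M$. Let $w$ be any real vector of its variables. Let $\Delta x$ be the corresponding linear part of $x$, and put $\Delta s=M\Delta x$. Summing over the variables that belong to coordinate $i$ gives

$$\sum_{j\in\text{block }i}w_j(\widehat Mw)_j=\Delta x_i\Delta s_i+\sum_kc_ky_k^2+y_+^2+y_-^2\ \ge\ \Delta x_i\Delta s_i .$$

A sum of positive parts is at least the positive part of the sum. Therefore

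$$w^T\widehat Mw+4\kappa\sum_j\max\{w_j(\widehat Mw)_j,0\}\ \ge\ \Delta x^T\Delta s+4\kappa\sum_i\max\{\Delta x_i\Delta s_i,0\}\ \ge\ 0,$$

so $\widehat M$ is a $P_*(\kappa)$-matrix. □

**Lemma 3.9.** *Let $t^*$ solve (2.8) and let $\tilde t$ solve (2.9). If the cell $C$ does not catch $t^*$, then $\tilde t$ passes the stopping test.*

*Proof.* Put $\Delta x=\tilde x(\tilde t)-x(t^*)$ and $\Delta s=\tilde s(\tilde t)-s(t^*)$, so that $Q\Delta x+R\Delta s=0$.

For every $i$ there is a point $\tau_i$ between $t_i^*$ and $\tilde t_i$, endpoints included, at which the two laws agree. Indeed, if $\tilde t_i$ is not interior to a long interval, take $\tau_i=\tilde t_i$. Otherwise $t_i^*$ is not interior to that interval, and one of its endpoints serves.

Passing from $t_i^*$ to $\tau_i$ along the lattice law, and then to $\tilde t_i$ along the coarse law, shows that $\Delta x_i\Delta s_i\le0$. By (2.4), $\Delta x_i\Delta s_i=0$ for all $i$.

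It remains to consider a coordinate with $\tilde t_i$ interior to a long interval $[l_i,u_i]$. Assume $t_i^*\le l_i$; the other case is symmetric. Then

$$\Delta x_i\ge\tilde x_i(\tilde t_i)-\tilde x_i(l_i)\ge0,\qquad-\Delta s_i\ge\tilde s_i(l_i)-\tilde s_i(\tilde t_i)\ge0 .$$

Since $\Delta x_i\Delta s_i=0$, one of the affine functions $\tilde x_i,\tilde s_i$ is constant on $[l_i,u_i]$. The corresponding function of the lattice law is monotone and has the same values at both endpoints, so it is constant too. Thus the two laws agree on $[l_i,u_i]$. □

Lemmas 3.1, 3.8 and 3.9 give the following result at once.

**Theorem 3.10.** *For a $P_*(\kappa)$-pair and arbitrary lattice laws, Algorithm 1 finds an exact solution of (2.8) after solving at most $np+1$ solvable LCPs. Each has order $O(n^2p)$ and a $P_*(\kappa)$-matrix. The scalar laws are evaluated $O(n^2p)$ times, and the remaining work is polynomial.*

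Neither count depends on $\kappa$ or on any condition number of $(Q,R)$. We now apply the theorem to the weighted problem.

**Theorem 3.11.** *Let $(Q,R)$ be a $P_*(\kappa)$-pair, and let $0<\varepsilon\le1$. Suppose that $\kappa$ and a number $A\ge1$ are given, that $0\le\omega\le A^2e$, and that $Qx^0+Rs^0=b$ for some $(x^0,s^0)$ with all components in $[1/A,A]$. Then a pair satisfying*

$$Qx+Rs=b,\qquad(x,s)\ge0,\qquad\|xs-\omega\|_1\le\varepsilon$$

*can be computed in polynomial time together with*

$$O\Big(n\log\frac{2n(1+\kappa)A}{\varepsilon}\Big)$$

*solutions of LCPs with $P_*(\kappa)$-matrices, each of size polynomial in the input length and in this logarithm.*

*Proof.* Let $D$ be the least power of two exceeding $12n(1+4\kappa)A^3$, and let $h$ be the largest power of two not exceeding $\varepsilon/(8nD)$. Then $p=O(\log(2n(1+\kappa)A/\varepsilon))$.

Starting from (2.1), define lattice laws by

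$$\hat x_i(\tau)=h\lceil x_i(\tau)/h\rceil,\qquad\hat s_i(\tau)=h\lceil s_i(\tau)/h\rceil\qquad(\tau\in h\mathbb Z\cap[-D,D]).$$

These values can be computed exactly by rational comparisons. The function $x_i$ is convex, nondecreasing and 1-Lipschitz. Hence $0\le\hat x_i-x_i=\hat s_i-s_i\le2h$ on $[-D,D]$. On that interval we also have $x_i+s_i\le D+2A\le2D$. It follows that

$$\hat x_i\ge0,\qquad\hat s_i\ge0,\qquad0\le\hat x_i\hat s_i-\omega_i\le4hD+4h^2\le\frac\varepsilon n\qquad\text{on }[-D,D]. \tag{3.3}$$

Let $t$ be the solution given by Theorem 3.10 for these laws. By (3.3), it suffices to prove $\|t\|_\infty\le D$. Put $\Delta x=\hat x(t)-x^0$ and $\Delta s=\hat s(t)-s^0$.

If $|t_i|\le D$, then (3.3) gives $\Delta x_i\Delta s_i\le\hat x_i\hat s_i+x_i^0s_i^0\le3A^2$.

If $t_i>D$, then $\hat x_i\ge D$ and $\hat s_i\le A^2/D+2h\le1/(2A)$. Hence $\Delta x_i\ge D/2$ and $\Delta s_i\le-1/(2A)$, so $\Delta x_i\Delta s_i\le-D/(4A)$. The case $t_i<-D$ is symmetric.

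If some $|t_i|$ exceeded $D$, then (2.4) would give $D/(4A)\le3n(1+4\kappa)A^2$. This contradicts the choice of $D$. □

For rational data with a strictly feasible point, linear programming provides a value of $A$ of polynomial length. The handicap of a rational sufficient matrix is at most exponential in a polynomial of its encoding length [17]. Thus a polynomial algorithm for sufficient LCPs would solve every strictly feasible sufficient WHLCP in time polynomial in the input length and $\log(1/\varepsilon)$.

## 4 Applications

In this section we apply Theorems 3.6 and 3.7 to three problems.

**Problem 1 (ARRIVAL [13]).** A directed graph has a destination $d$ and a set $V$ of $n$ other vertices. Every $v\in V$ has a first and a second outgoing edge. A train starts at $o\in V$ and leaves each vertex alternately by its two edges, beginning with the first. The question is whether it reaches $d$.

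**Corollary 4.1.** *ARRIVAL is solvable in deterministic polynomial time.*

*Proof.* Let $g_{vw}(k)$ be the number of the first $k$ departures from $v$ that lead to $w$. It equals $\lceil k/2\rceil$, $\lfloor k/2\rfloor$, $k$ or $0$.

A train that reaches $d$ never repeats a state, where a state consists of its position and the next edge at every vertex. It therefore makes at most $N=n2^n$ visits to $V$. Following the fixed point formulation of [21], define

$$f_w(t)=\min\Big\{N,\ (e_o)_w+\sum_{v\in V}g_{vw}(t_v)\Big\},\qquad w\in V,\quad t\in\{0,\dots,N\}^V .$$

Raising $t_v$ by one raises at most one component of $f$, by at most one, and lowers none. Hence $f$ is order-preserving and nonexpansive.

Stop the train when it reaches $d$ or is about to enter some vertex for the $(N+1)$st time. By induction, $f^k(0)$ is the vector of visit counts after the first $k$ visits to $V$, and it remains constant once the train has stopped. The least fixed point $t^\circ$ is therefore the final vector of visit counts. The train reaches $d$ if and only if $\sum_vg_{vd}(t_v^\circ)>0$. Theorem 3.7 computes $t^\circ$ in time polynomial in $n$. □

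The alternation rule was used only to evaluate $g_{vw}$ and to choose $N$. Suppose instead that each vertex follows an arbitrary sequence of exits whose prefix counts $g_{vw}(k)$ are given by an oracle. Then the same proof computes the visit counts of the walk, stopped at any given cap $N$, in time polynomial in $n$ and $\log N$.

**Problem 2 (Stable allocation with choice functions [1]).** There are $n$ contracts with capacities $c\in\mathbb Z^n_+$. Each of the two sides of a market has a choice function $\mathrm{Ch}_k$, $k=1,2$. It assigns to every integer vector $0\le z\le c$ an integer vector $0\le\mathrm{Ch}_k(z)\le z$. For $z'\le z$ we assume:

- *consistency:* $\mathrm{Ch}_k(z)\le z'$ implies $\mathrm{Ch}_k(z')=\mathrm{Ch}_k(z)$;
- *persistence:* $\min\{\mathrm{Ch}_k(z),z'\}\le\mathrm{Ch}_k(z')$;
- *size monotonicity:* $e^T\mathrm{Ch}_k(z')\le e^T\mathrm{Ch}_k(z)$.

An allocation $y$ is *stable* if $\mathrm{Ch}_1(y)=\mathrm{Ch}_2(y)=y$ and, whenever $y_j<c_j$, at least one side has $\mathrm{Ch}_k(y+e_j)=y$. Polynomial algorithms are known when choices come from preference lists and quotas [16]. For general choice functions, the usual bound for deferred acceptance is proportional to the capacities.

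**Corollary 4.2.** *Under these three assumptions, a stable allocation can be computed from oracles for $\mathrm{Ch}_1$ and $\mathrm{Ch}_2$ in time polynomial in $n$ and $\log(2+\|c\|_\infty)$.*

*Proof.* Let $J_k(z)=z-\mathrm{Ch}_k(z)$, and let $z'\le z$. If $J_k(z')_j>0$, persistence gives $\mathrm{Ch}_k(z)_j\le\mathrm{Ch}_k(z')_j$. Hence $J_k$ is order-preserving. Size monotonicity gives $e^T(J_k(z)-J_k(z'))\le e^T(z-z')$, so $J_k$ is nonexpansive.

As in Fleiner's approach [24], consider

$$f(z)=c-J_2\big(c-J_1(\min\{z,c\})\big).$$

This map is order-preserving and nonexpansive, so Theorem 3.7 yields a fixed point $z^1\le c$. Put $z^2=c-J_1(z^1)$. Then

$$z^1+z^2=c+\mathrm{Ch}_1(z^1)=c+\mathrm{Ch}_2(z^2).$$

Let $y=\mathrm{Ch}_1(z^1)=\mathrm{Ch}_2(z^2)$. Consistency gives $\mathrm{Ch}_k(y)=y$ for both sides. If $y_j<c_j$, then $z_j^1+z_j^2>2y_j$, so $y+e_j\le z^k$ for some $k$. Consistency then gives $\mathrm{Ch}_k(y+e_j)=y$. □

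**Problem 3 (Market equilibrium with gross substitutes).** Let $z(w)$ be the excess demand at prices $w\ge e$, and put $F(w)=-w\,z(w)$. Assume that $z_j$ is nondecreasing in $w_i$ for $i\ne j$, and that Walras' law $w^Tz(w)=0$ holds. Assume also that $F$ is $\Lambda$-Lipschitz in the $\ell_1$-norm, with $\Lambda\ge1$, and is given by an oracle. Finally, assume that $z(w^*)=0$ for some $w^*\ge e$ with $\|w^*\|_1\le\rho$.

Then $\Psi(x,s)=F(e+x)-s$ satisfies (Z1)–(Z3) with $\omega=0$. Theorem 3.6 returns $w=e+x$ and $s\ge0$ with $\|F(w)-s\|_1\le\varepsilon$. Since $e^TF(w)=0$, we have $\|s\|_1=e^T(s-F(w))\le\varepsilon$. Therefore

$$\|z(w)\|_1\le\|F(w)\|_1\le2\varepsilon,$$

and the time is polynomial in $n$ and $\log(\Lambda\rho/\varepsilon)$.

For demand that is homogeneous of degree zero, the ellipsoid method already gives a polynomial algorithm [4]. Here homogeneity is not needed. The Lipschitz assumption does exclude linear utilities, whose demand is discontinuous.
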